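# How Far Beyond Omniscience? GHZ Distillation from Determinant States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salek and Winter distil GHZ states from the three-party determinant state at rate $\log 3-\frac12\approx1.085$. They ask whether this rate is optimal, and whether other instruments would make their omniscience theorem give more. We study both questions for the $m$-party determinant state. Among all instruments acting on single copies, the best omniscience rate is exactly $\frac1{m-1}\log\frac{m^m}{m!}$, which is less than $\log e$. Nevertheless, the LOCC capacity is strictly larger for every $m\ge3$, and for $m=3$ it lies between $1.109$ and $1.217$. Under the larger class of separable operations the gap is unbounded: the capacity equals $\frac12\log m$ up to an additive $\log\log m+2$. Whether the LOCC capacity is unbounded remains open.

## I. Introduction and preliminaries

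Communication for omniscience [2] is the main general tool for distilling Greenberger–Horne–Zeilinger (GHZ) states from a pure state by local operations and classical communication (LOCC). Vrana and Christandl [3] showed that the classical omniscience rate of locally measured data is achievable. Salek and Winter [1] extended this to instruments that retain quantum side information. Their later paper [5] gives a mixed state for which omniscience is not optimal for key agreement. On the other hand, it was recently shown to be optimal for networks of bipartite pure states [6]–[8] and of GHZ states [6].

A natural test case outside these networks is the determinant state
$$|\alpha_m\rangle=\frac1{\sqrt{m!}}\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\,|\pi(1)\rangle\cdots|\pi(m)\rangle .$$
For $m=3$, two different protocols in [1, Example 16] reach the same rate $\log3-\frac12$, against the entropy bound $\log 3$. One of them is that of Smolin, Verstraete and Winter [4]. It gains nothing from acting on blocks of copies, because the two-party marginal has entanglement cost exactly 1 [9]. To our knowledge no higher rate has been reported. Put
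$$r_m=\frac1{m-1}\log\frac{m^m}{m!},\qquad\text{so that }r_3=\log3-\tfrac12\text{ and } r_m<\log e .$$

In Section II we bound the omniscience rate of any pure state by its geometric measure of entanglement. For $\alpha_m$ the bound is tight: no single-copy instruments give more than $r_m$. The same limit holds for the yield of interactive single-copy measurements.

In Section III we show that $r_m$ is not the LOCC capacity for any $m\geq 3$. Two copies of $\alpha_3$ can cancel each other's signs at no cost, and the resulting symmetric state admits a cheaper measurement.

In Section IV we determine the capacity under separable operations to leading order. It is $\frac12\log m$, unboundedly larger than $r_m$ and half the entropy bound. The protocol pairs up the copies at random. Section V concludes with answers to the questions attached to the other two examples in [1].

Several ingredients come from earlier work. Bravyi [10] found the minimal entropy $\log m!$ of non-adaptive measurements on $\alpha_m$. The large overlap of two copies with a product of maximally entangled vectors underlies the non-additivity results in [11] and [19]. Our notion of cost is a variant of the quantum deficit [12], and accumulating information round by round is familiar from classical key agreement [13]. Our capacity converses use the likelihood-ratio method of [6], [7].

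**Notation.** Logarithms are binary, $h$ is the binary entropy, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Party $j\in[m]$ holds $A_j$, and $|\Gamma_K\rangle=K^{-1/2}\sum_{k=1}^K|k\rangle^{\otimes m}$. The optimal rate of qubit GHZ states from $\psi^{\otimes n}$ with vanishing error is $C_{\rm GHZ}(\psi)$ under LOCC. It is $C_{\rm SEP}(\psi)$ under separable operations, that is, trace-preserving maps with product Kraus operators. Clearly $C_{\rm GHZ}\le C_{\rm SEP}$. Let $\Lambda(\psi)$ be the largest value of $|\langle a|\psi\rangle|$ over unit product vectors $a$. The geometric measure is $G(\psi)=-2\log\Lambda(\psi)$.

Instruments are pure (one Kraus operator per outcome) and have finitely many outcomes. If party $j$ applies an instrument $A_j\to X_jA_j'$, then [1, Thm. 13] achieves the rate $H(X_{[m]})-\sum_iR_i$ whenever
$$\sum_{i\in J}R_i\ge S(X_J|X_{[m]\setminus J}A'_j)\qquad\text{for all }j\text{ and all }J\subseteq[m]\setminus j. \tag{1}$$
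We write $\Omega(\psi)$ for the supremum of these rates over instruments on one copy of $\psi$.

## II. The best single-copy rate

**Definition 1 (Measurement protocol).** A protocol on a pure state $\psi$ has finitely many rounds. In round $t$, party $i_t$ applies an instrument depending on the earlier outcomes, and broadcasts its outcome $X_t$. With $A_j$ denoting the current system of party $j$, the *yield* is
$$Y=\frac1{m-1}\sum_t\sum_{j\ne i_t}I(X_t:A_j|X_{<t}).$$
The *cost* of a round is the expected decrease of the speaker's entropy, and the cost of the protocol is the sum over its rounds. A protocol is *complete* if all its final states are product vectors. The infimum of the costs of complete protocols is $\Delta(\psi)$.

A speaker that depends on the history can be accommodated by inserting trivial rounds. Each term of $Y$ is the expected decrease of a listener's entropy. Every protocol can be completed without lowering $Y$, so telescoping gives
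$$\sup Y=\frac1{m-1}\Big(\sum_jS(A_j)_\psi-\Delta(\psi)\Big). \tag{2}$$

**Theorem 2.** *Every pure state satisfies $\Delta(\psi)\ge G(\psi)$, and*
$$\Omega(\psi)\le\sup Y\le\frac1{m-1}\Big(\sum_jS(A_j)_\psi-G(\psi)\Big).$$

*Proof.* Sum (1) over $j$ with $J=[m]\setminus j$. This gives
$$\begin{aligned}(m-1)\Big(H(X_{[m]})-\sum_iR_i\Big)&\le\sum_jH(X_j)-H(X_{[m]})+\sum_jI(X_{[m]\setminus j}:A_j'|X_j)\\&=\sum_j\big[I(X_{<j}:X_jA'_j)+I(X_{>j}:A_j'|X_{\le j})\big].\end{aligned}\tag{3}$$
Let the parties apply their instruments in the order $1,\dots,m$. Data processing gives $I(X_{<j}:X_jA_j')\le I(X_{<j}:A_j)$. By the chain rule, (3) is therefore at most $(m-1)Y$ for this protocol.

It remains to prove $\Delta\ge G$. We use complex interpolation, in the manner of [14]. Fix a complete protocol and omit outcomes of probability zero. Consider a round with current state $\phi$, Kraus operators $M_x$, probabilities $p_x$ and resulting states $\phi_x$. Let $\rho$ and $\rho_x$ be the speaker's marginals in $\phi$ and $\phi_x$, so that $M_x\rho M_x^\dagger=p_x\rho_x$. Taking powers on the supports, define
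$$M_x(z)=\rho_x^{-z/2}M_x\,\rho^{z/2}.$$
Direct calculation gives four properties.

1. $M_x(0)|\phi\rangle=\sqrt{p_x}|\phi_x\rangle$ and $\sum_x\sqrt{p_x}\langle\phi_x|M_x(0)=\langle\phi|$.
2. If $\operatorname{Re}z=0$, then $\sum_xM_x(z)^\dagger M_x(z)\le I$.
3. If $\operatorname{Re}z=1$, then $M_x(z)M_x(z)^\dagger$ is $p_x$ times a projector.
4. $\sum_x\sqrt{p_x}\langle\phi_x|M_x'(0)|\phi\rangle=-\frac{\ln2}2\big(S(\rho)-\sum_xp_xS(\rho_x)\big)$.

For a full transcript $w$, let $p_w$ be its probability and $\psi_w$ its final state. Let $M_w(z)$ be the ordered product of the deformed operators along $w$. The function
$$f(z)=\sum_w\sqrt{p_w}\,\langle\psi_w|M_w(z)|\psi\rangle$$
is entire, and bounded on the strip $0\le\operatorname{Re}z\le1$. By property 1, $f(0)=1$. By properties 1 and 4 and the product rule, $f'(0)$ is $-\frac{\ln 2}2$ times the cost.

On $\operatorname{Re}z=0$, property 2 and Cauchy–Schwarz give $|f|\le1$. On $\operatorname{Re}z=1$, property 3 shows that $M_w(z)$ is a tensor product of local operators, of norm at most $\sqrt{p_w}$. Since $\psi_w$ is a product vector, $|f|\le\sum_wp_w\Lambda(\psi)=\Lambda(\psi)$ there. The three-lines theorem gives $|f(\theta)|\le\Lambda(\psi)^\theta$ for $0\le\theta\le1$. Hence $f'(0)\le\ln\Lambda(\psi)$, so the cost is at least $G(\psi)$. ∎

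**Theorem 3.** *For every $m\ge2$, $\Omega(\alpha_m)=r_m$. No measurement protocol on one copy of $\alpha_m$ has a larger yield.*

*Proof.* Hadamard's determinant inequality gives $G(\alpha_m)=\log m!$, and $S(A_j)=\log m$. So Theorem 2 gives the upper bound. For measurements in the computational bases, (1) reads $\sum_{i\in J}R_i\ge\log|J|!$. This holds with $R_i=\frac{\log(m-1)!}{m-1}$, because $\frac1k\log k!$ is increasing. The resulting rate is $r_m$. ∎

## III. Exceeding it by LOCC

We need the case of [1] in which only one instrument is nontrivial, together with the leftover states. For three parties it goes back to [4].

**Lemma 4 ([1, Thm. 13, its proof, and Remark 14]).** *Let party $i$ have an instrument that turns the pure state $\phi$ into $\phi_x$ with probability $p_x$. Then LOCC converts copies of $\phi$, with asymptotically vanishing error, into GHZ states at rate $\min_{j\ne i}I(X:A_j)$ together with copies of each $\phi_x$ at rate $p_x$.* ∎

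**Lemma 5.** *If the density operator $\psi$ is invariant under permutations of the parties, then $C_{\rm GHZ}(\psi)\ge Y$ for every measurement protocol on $\psi$.*

*Proof.* Divide the copies into $m!$ equal groups, one for each assignment of the protocol's roles to the parties. Proceed round by round. Before round $t$, each group consists of copies of the conditional states, in the proportions given by the distribution of $X_{<t}$.

Party $i$ has the speaking role in a fraction $1/m$ of the groups. Apply Lemma 4 to a tensor product of the conditional states in those groups, with their proportions approximated by rationals. Holevo information is additive, and each party $j\ne i$ has each listening role equally often. So every listener has the same information, namely
$$\frac1{m(m-1)}\sum_{j\ne i_t}I(X_t:A_j|X_{<t})$$
per initial copy. Doing this for every $i$ produces the $t$-th term of $Y$, and leaves the states needed for round $t+1$. ∎

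We next find cheap protocols. Suppose a state is a superposition, with amplitudes of equal modulus, of $s$ basis strings, any two of which differ in at least two places. Its one-party marginals are diagonal, and they stay diagonal when a party announces a function of its basis label. Hence *the cost of such announcements equals the entropy of their transcript*. Announcing all labels costs $\log s$.

One such protocol will be used twice. To **split $\alpha_m$ into $k$-blocks**, fix $\lfloor m/k\rfloor$ disjoint groups of $k$ labels, and treat the remaining labels as singleton groups. Each party announces the group of its label. By the Laplace expansion, this leaves $\lfloor m/k\rfloor$ copies of $\alpha_k$ on uniformly random disjoint sets of $k$ parties. The cost is $\log m!-\lfloor m/k\rfloor\log k!$.

**Lemma 6.** *The state $|P\rangle=\frac1{\sqrt6}\sum_{\pi\in S_3}|\pi(1)\pi(2)\pi(3)\rangle$ satisfies $\Delta(P)<\log6-0.197$.*

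*Proof.* Call the parties $A,B,C$. Take the tetrahedral vectors
$$t_0=\tfrac{(1,1,1)}{\sqrt3},\quad t_1=\tfrac{(1,-1,-1)}{\sqrt3},\quad t_2=\tfrac{(-1,1,-1)}{\sqrt3},\quad t_3=\tfrac{(-1,-1,1)}{\sqrt3}.$$
First $B$ and then $C$ apply the instrument with Kraus operators $\sqrt{3/8}\,(I-|t_a\rangle\langle t_a|)$. Signed permutation matrices with an even number of minus signs preserve $P$ and induce all permutations of the $t_a$. So it suffices to consider the outcome pairs $(0,0)$ and $(0,1)$.

The round of $B$ costs $\log3-1$. The vector $\langle t_0|_B|P\rangle$ has squared Schmidt coefficients $(4,1,1)/18$. After this round, the marginal of $C$ therefore has spectrum $(\frac16,\frac5{12},\frac5{12})$, with eigenvector $t_0$ for $\frac16$. The two outcomes agree with probability $\frac38\cdot\frac56=\frac5{16}$.

*Equal outcomes.* In the Fourier basis $|\hat0\rangle=t_0,|\hat1\rangle,|\hat2\rangle$, the state is
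$$\tfrac1{\sqrt{10}}\big(2|\hat1\hat1\hat1\rangle+2|\hat2\hat2\hat2\rangle-|\hat0\hat1\hat2\rangle-|\hat0\hat2\hat1\rangle\big).$$
Here $S(C)=1$ and $S(A)=\log5-\frac45$. With $|e_\theta\rangle=|\hat1\rangle+\theta|\hat2\rangle$, the $BC$ marginal is
$$\tfrac1{10}\Big(3|\hat1\hat1\rangle\langle\hat1\hat1|+3|\hat2\hat2\rangle\langle\hat2\hat2|+\tfrac13\sum_{\theta^3=1}|e_\theta\rangle\langle e_\theta|^{\otimes2}\Big).$$
A rank-one measurement of $A$ steers $BC$ to this product ensemble. It completes the protocol at cost $S(A)$.

*Different outcomes.* Put $e=(1,0,0)$, $f=(0,1,1)/\sqrt2$ and $g=(0,1,-1)/\sqrt2$. Then
$$\sqrt6\,|P\rangle=|eff\rangle+|fef\rangle+|ffe\rangle-|egg\rangle-|geg\rangle-|gge\rangle .$$
The planes $t_0^\perp$ and $t_1^\perp$ have orthonormal bases $\{g,q\}$ and $\{g,q'\}$, where $q,q'=\sqrt{2/3}\,e\mp\sqrt{1/3}\,f$. Projecting onto them leaves, up to sign,
$$\tfrac1{\sqrt{22}}\big(3|egg\rangle+|eqq'\rangle+\sqrt6\,|gqg\rangle+\sqrt6\,|ggq'\rangle\big).$$
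Here $S(C)=h(\frac7{22})$ and $S(A)=h(\frac5{11})$. Party $A$ measures in the basis $(e\pm g)/\sqrt2$. This leaves $BC$ with the coefficient matrix
$$\frac1{\sqrt{22}}\begin{pmatrix}3&\pm\sqrt6\\\pm\sqrt6&1\end{pmatrix},$$
whose squared singular values are $\frac12\pm\frac{2\sqrt7}{11}$. Finally, $B$ measures in the Schmidt basis.

The total cost is
$$\log\tfrac32+H\big(\tfrac16,\tfrac5{12},\tfrac5{12}\big)+\tfrac5{16}\big(\log5-\tfrac95\big)+\tfrac{11}{16}\Big[h\big(\tfrac5{11}\big)+h\big(\tfrac12-\tfrac{2\sqrt7}{11}\big)-h\big(\tfrac7{22}\big)\Big].$$
To five decimals, the four terms are $0.58496$, $1.48336$, $0.16310$ and $0.15617$. Their sum is below $2.3877$, while $\log6>2.5849$. ∎

**Theorem 7.** *For every $m\ge3$,*
$$C_{\rm GHZ}(\alpha_m)\ge r_m+0.049\,\frac{\lfloor m/3\rfloor}{m-1}.$$
*In particular, $C_{\rm GHZ}(\alpha_3)>1.109$.*

*Proof.* Write the permutations of $\mathbb Z_3$ as $j\mapsto x+\sigma j$, where $\sigma=\pm1$ is the sign. On two copies of $\alpha_3$, party $j$ announces the difference $(x-x')+(\sigma-\sigma')j$ of its two labels.

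With probability $\frac12$, all three announcements are equal and $\sigma=\sigma'$. Six strings then remain, all with sign $+1$, so the state is $P$ up to local isometries. Otherwise three strings remain, and announcing the labels costs $\log3$. The transcript has entropy $\log36-\frac12\log6-\frac12\log3$. By Lemma 6,
$$\Delta(\alpha_3^{\otimes2})\le\log36-\tfrac12\big(\log6-\Delta(P)\big)<2(\log6-0.049).\tag{4}$$

Now split each of $n$ copies of $\alpha_m$ into $3$-blocks. Pair up blocks held by the same three parties and apply (4). At most $\binom m3$ blocks remain unpaired, and each costs $\log 6$. Thus
$$\Delta(\alpha_m^{\otimes n})\le n\big(\log m!-0.049\lfloor m/3\rfloor\big)+O(1).$$
Apply (2) and Lemma 5 to $\alpha_m^{\otimes n}$, divide by $n$, and let $n\to\infty$. ∎

## IV. Separable operations

We begin with the converse. The first lemma is a form of the likelihood-ratio bound of [6], [7]; we include a short proof.

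**Lemma 8.** *If $\psi$ has total dimension $D$ and $G(\psi^{\otimes n})\ge ng$ for all $n$, then $C_{\rm SEP}(\psi)\le(\log D-g)/(m-1)$.*

*Proof.* Let $\bigotimes_jM^w_j$ be the Kraus operators of a channel on $n$ copies with $K$-level outputs. Put $a_{wk}=\langle k\cdots k|\bigotimes_jM_j^w|\psi\rangle^{\otimes n}$. Then $\sum_{w,k}|a_{wk}|^2\le1$ and $|a_{wk}|^2\le2^{-ng}\prod_j\|\langle k|M_j^w\|^2$.

Fix $t>0$. Call $k$ heavy for $w$ if $\|\langle k|M_j^w\|^2>\frac tK\|M^w_j\|_2^2$ for some $j$. At most $mK/t$ indices are heavy. Apply Cauchy–Schwarz separately to the heavy and the other indices, and use $\sum_w\prod_j\|M_j^w\|_2^2=D^n$. The fidelity with $\Gamma_K$ is then
$$\frac1K\sum_w\Big|\sum_ka_{wk}\Big|^2\le\frac{2m}t+2\,(2^{-g}D)^n\Big(\frac tK\Big)^{m-1}.$$
With $t=n$, this tends to zero at any rate above the claimed bound. ∎

The next auxiliary estimate follows the purity method of [16]. Its case $m=3$ is the known partial-transpose bound [15], [11].

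**Lemma 9.** *For all $n$, $G(\alpha_m^{\otimes n})\ge\frac n2\log\frac{(m!)^2}{m^m}$ and $G(\alpha_3^{\otimes n})\ge n\log5$.*

*Proof.* Let $k\geq 2$, and let $v\in(\wedge^k\mathbb C^m)^{\otimes n}$ be a unit vector shared by $k$ parties, with one-party marginal $\rho$. We claim that
$$\operatorname{Tr}\rho^2\le c_k^{-n},\qquad c_k=k(1-1/k)^{k-1}.\tag{5}$$

Let $F_r$ be the compression to $\wedge^k\otimes\wedge^k$ of the unitary that swaps the first $r$ particles of the two factors. On $(u_1\wedge\dots\wedge u_k)\otimes(w_1\wedge\dots\wedge w_k)$, the operator $\binom kr^2F_r$ sums over all choices of $r$ of the $u_i$ and $r$ of the $w_j$, and exchanges them.

Identify $\wedge^k\otimes\wedge^k$ with the subspace of $\wedge^{2k}(\mathbb C^m\oplus\mathbb C^m)$ that has $k$ particles in each summand. Rotate the two summands into each other by an angle with $\sin^2\theta=p$. The compression of the induced unitary is
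$$O=\sum_{r=0}^k\binom kr^2p^r(1-p)^{k-r}F_r ,$$
because the sign $(-1)^r$ from the rotation cancels the sign of the $r$ transpositions that restore the order. Hence $\|O\|\le1$.

Every number $\langle v\otimes v|F_{r_1}\otimes\dots\otimes F_{r_n}|v\otimes v\rangle$ is the purity of a marginal of $v$, so it is nonnegative. Expand $O^{\otimes n}$ and keep only the term $r_1=\dots=r_n=1$. This gives $\big(k^2p(1-p)^{k-1}\big)^n\operatorname{Tr}\rho^2\le1$, and $p=1/k$ proves (5).

Contracting one party of $v$ with a unit vector leaves a vector in $(\wedge^{k-1})^{\otimes n}$, of squared norm at most $\|\rho\|\le c_k^{-n/2}$. Iterate this, and use $\prod_{k=2}^mc_k=(m!)^2/m^m$.

For $m=3$, let $F$ be the swap and $Z=\frac35I-\frac25F$. The two-party marginal of $\alpha_3$ is at most $Z/3$, and the partial transpose of $Z$ has norm $\frac35$. Expectations in product vectors are bounded by the norm of the partial transpose, so $\Lambda(\alpha_3^{\otimes n})^2\le5^{-n}$. ∎

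For achievability, write $X\preceq X'$ if $X'-X$ is a sum of tensor products of positive operators, one factor per party. For a random product vector $u=\bigotimes_ju_j$ and a set $B\subseteq[m]$, put $N_B=\mathbb E\bigotimes_{j\in B}|u_j\rangle\langle u_j|$. For a partition $\mathcal P$ of $[m]$, put $N_{\mathcal P}=\bigotimes_{B\in\mathcal P}N_B$. The following lemma is proved in the Appendix.

**Lemma 10.** *Let $\Psi$ be a pure state, and let $u$ be a bounded random product vector with $\langle u|\Psi\rangle=1$. Suppose that $N_{[m]}\le I$, that $\|N_{[m]}\|_2\le\lambda$, and that*
$$K^{|\mathcal P|-1}N_{\mathcal P}\preceq\epsilon I\quad\text{whenever }|\mathcal P|\ge2 .$$
*If $L\ge\lambda^2/\epsilon$, then a separable operation converts $\Gamma_L\otimes\Psi$ into $\Gamma_K$ with fidelity at least $1-c\epsilon$, where $c$ depends only on $m$.*

**Theorem 11.** *For every $m\ge2$,*
$$\tfrac12\log m-\log\log m-2\le C_{\rm SEP}(\alpha_m)\le\tfrac12\log m+2 .$$
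*Moreover, $C_{\rm SEP}(\alpha_3)\le\frac12\log\frac{27}5<1.217$.*

*Proof.* Lemmas 8 and 9 give the bound for $m=3$. For general $m$ they give
$$C_{\rm SEP}(\alpha_m)\le r_m+\frac m{2(m-1)}\log m\le\tfrac12\log m+2 .$$
For the lower bound, $m$ is fixed and the polynomials below may depend on it.

*Random pairings.* Suppose $k$ parties share $\alpha_k^{\otimes n}$, with $n$ even. Choose a uniformly random perfect matching $\mu$ of the $n$ copies, and an independent Haar-random $U\in SU(k)$ for each pair. Give every party the same vector $u_j=\bigotimes_{\text{pairs}}|U\rangle\!\rangle$, where $|U\rangle\!\rangle=\sum_{a,b}U_{ab}|a\rangle|b\rangle$. This vector has four properties.

(a) $\langle u|\alpha_k^{\otimes n}\rangle=1$, since $\langle\alpha_k|U^{\otimes k}|\alpha_k\rangle=\det U=1$.

(b) $N_{\{j\}}=k^{-n/2}I$ for each party $j$, since $\mathbb E|U\rangle\!\rangle\langle\!\langle U|=I/k$.

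(c) $N_{[k]}\le I$. By Schur–Weyl duality, $U^{\otimes k}=\bigoplus_\nu V_\nu(U)\otimes I_{d_\nu}$, with inequivalent irreducible representations $V_\nu$. By Schur orthogonality, the nonzero eigenvalues of $\mathbb E|U^{\otimes k}\rangle\!\rangle\langle\!\langle U^{\otimes k}|$ are $d_\nu/\dim V_\nu$. These are at most 1, because every standard tableau is a semistandard tableau with entries in $[k]$. Tensor products and averaging over $\mu$ preserve the bound.

(d) $\|N_B\|_2\le\operatorname{poly}(n)$ for every $B$. To see this, let $D=k^{|B|}$ and $|\mu\rangle\!\rangle=\bigotimes_{\text{pairs}}|I_D\rangle\!\rangle$. Then $N_B$ is obtained from $\mathbb E_\mu|\mu\rangle\!\rangle\langle\!\langle\mu|$ by twirling each copy with an independent $U^{\otimes B}$, which cannot increase $\|\cdot\|_2$. Also $\langle\!\langle\mu|\mu'\rangle\!\rangle=D^{\operatorname{cyc}(\mu\cup\mu')}$, where $\operatorname{cyc}$ counts cycles. Therefore
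$$\|N_B\|_2^2\le\mathbb E\,D^{2\operatorname{cyc}(\mu\cup\mu')}=\prod_{i=0}^{n/2-1}\frac{D^2+2i}{1+2i}\le(en)^{D^2}.$$
By Lemma 15 in the Appendix, $N_B\preceq\operatorname{poly}(n)I$.

*Networks of blocks.* Now let $\Psi$ contain an even number $n_T=O(n)$ of copies of $\alpha_{|T|}$ on each set $T\subseteq[m]$ with $|T|\ge2$. Use independent vectors as above on the different sets. Properties (b) and (d) give
$$N_{\mathcal P}\preceq\operatorname{poly}(n)\,2^{-\sum_{B\in\mathcal P}w(B)}I,\qquad w(B)=\frac12\sum_{T:\,|T\cap B|=1}n_T\log|T| .$$
All blocks of $\mathcal P$, except possibly one, have size at most $m/2$. So Lemma 10 applies with $K=2^{\lfloor nR\rfloor}$, $\epsilon=1/n$ and $L=\operatorname{poly}(n)$, provided that
$$R<\liminf_n\ \min_{1\le|B|\le m/2}w(B)/n .\tag{6}$$

The auxiliary state $\Gamma_L$ costs only $O(\log n)$ extra copies of $\alpha_m$. Indeed, one copy gives an EPR pair between any two prescribed parties when the others announce their labels.

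*Choosing the blocks.* Put $\ell=\log m$ and $k=\lfloor m/(2\ell^2)\rfloor$. If $k\le1$, the claimed lower bound is negative, so assume $k\ge2$. Split a fraction $1-1/\ell$ of the $n$ copies of $\alpha_m$ into $k$-blocks, and the rest into $2$-blocks. By the law of large numbers, with probability tending to one, each $n_T$ may be taken equal to its expectation up to $o(n)$.

Let $|B|=b\le m/2$. If $b\le m/k$, the expected number of $k$-blocks per copy that meet $B$ in exactly one party is at least
$$b\Big(1-\frac km\Big)\Big(1-\frac{(b-1)k}m\Big)\ge1-\frac km .$$
Since $k\ge m/(4\ell^2)$, it follows that
$$\lim\frac{w(B)}n\ge\frac12\Big(1-\frac1\ell\Big)\Big(1-\frac km\Big)\log k\ge\frac12\log k-1\ge\frac\ell2-\log\ell-2 .$$

If $b>m/k$, we use the $2$-blocks instead. The expected number of them per copy that meet $B$ in exactly one party is at least $b(m-b)/m\ge b/2$. Hence $\lim w(B)/n\ge b/(4\ell)\ge\ell/2$. The lower bound now follows from (6). ∎

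**Remark 12.** Complete local measurements cannot produce this growth, even on blocks of $n$ copies. Refine them to rank one and perform them in order. When $k$ parties have yet to measure, each of them has entropy at least $n\log c_k$ by (5), with $c_1=1$. By (3), the regularised Vrana–Christandl rate is therefore at most
$$\frac1{m-1}\sum_{k=1}^m\log\frac m{c_k}=2r_m<2\log e .$$

## V. Conclusion

For the state of [1, Example 16] we have shown
$$\Omega(\alpha_3)=\log3-\tfrac12<1.109<C_{\rm GHZ}(\alpha_3)\le C_{\rm SEP}(\alpha_3)<1.217 .$$
The rate found there is the best that single-copy instruments can give, but it is not the capacity. For many parties, separable operations exceed the single-copy optimum by a factor of order $\log m$. The other two examples of [1] also leave room for improvement.

**Example 13.** For the W state, [1, Example 15] asks whether $\log3-1\approx0.585$ is optimal among non-interactive protocols. It is not. Take three copies. On copy $j$, party $j$ does nothing, and the other two measure in the basis $|\pm\rangle$. Their outcomes are uniform and differ with probability $\frac16$.

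Thus $H(X_{[3]})=3+3h(\frac16)$ and $S(X_2X_3|X_1A_1')=1+3h(\frac16)-h(\frac13)$. Let every $R_i$ be half of the latter quantity. The constraints in (1) with $|J|=2$ hold by symmetry, and those with $|J|=1$ then follow from strong subadditivity. Hence
$$\tfrac13\Omega(W^{\otimes3})\ge\tfrac12\big(1-h(\tfrac16)+h(\tfrac13)\big)>0.634 .$$
This is still below the interactive rate $0.643$ of [4].

**Example 14.** The flower state is $\frac1{\sqrt{2d}}\sum_{i\in\mathbb Z_d}\sum_{j=0}^1|ij\rangle|ij\rangle H^j|i\rangle$, where $H$ is the Fourier transform. In [1, Example 17], computational bases for the first two parties give a Vrana–Christandl rate of at most $\frac12\log d$, and the optimality of that choice is left open. For $d\ge4$ the true optimum is $\frac34\log d+\frac12$.

To achieve it, party 3 measures in the computational basis. Parties 1 and 2 read $j$, then use the computational basis if $j=0$ and the Fourier basis if $j=1$. Any two outcomes determine the third, and $H(X_{[3]})=1+\frac32\log d$. The rates $R_1=R_2=\frac14\log d+\frac12$ and $R_3=\frac14\log d-\frac12$ satisfy (1).

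Conversely, for any local measurements, (3) bounds twice the rate by $I(X_1:X_3)+I(X_1X_3:X_2)$. The marginal of parties 1 and 3 is classical in the basis $|ij\rangle$. So the first term is at most $\frac12\log d$ by the uncertainty relation [18]. The second is at most $\log 2d$ by Holevo's bound.

Two questions remain open. We do not know whether non-interactive instruments on many copies, with quantum side information, can exceed $r_m$. Nor do we know whether $C_{\rm GHZ}(\alpha_m)$ is bounded in $m$. By Theorem 11, no converse that also holds for separable operations can prove that it is. If it is bounded, determinant states exhibit an unbounded gap between LOCC and separable operations.

## Appendix: Separable distillation from a random product vector

*Proof of Lemma 10.* Write $N=N_{[m]}$. Since $\langle\Psi|N|\Psi\rangle=1$, we have $\lambda\ge1$. Constants $c$ depend only on $m$ and may change from line to line. The separable cone is closed, so all averages below can be replaced by finite sums.

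Let $\omega_{jk}$ be uniformly random phases subject to $\prod_j\omega_{jk}=1$, independently for different $k$. Then
$$\mathbb E\prod_j\omega_{jk_j}\overline{\omega_{jl_j}}=\begin{cases}1&\text{if the strings }(k_j),(l_j)\text{ are equal, or both are constant},\\0&\text{otherwise.}\end{cases}\tag{7}$$

*A test for $\Gamma_L$.* Put
$$\Gamma^\circ=\frac1L\sum_{k\ne l}|k\cdots k\rangle\langle l\cdots l|,\qquad\Theta=\Gamma^\circ+\frac IL .$$
Then $\Theta|\Gamma_L\rangle=|\Gamma_L\rangle$. Consider the projector onto the event that the local Fourier outcomes sum to zero modulo $L$. By (7), its average under the local phases $\omega_{jk}$ is $\Theta$. Hence $0\preceq\Theta\preceq I$.

*The successful branch.* Take independent copies $u^{(1)},\dots,u^{(K)}$ of $u$, and set
$$V=\frac1{\sqrt K}\bigotimes_j\sum_{k=1}^K\omega_{jk}|k\rangle\langle u^{(k)}_j| .$$
We have $\mathbb E\,V|\Psi\rangle=|\Gamma_K\rangle$, so $\mathbb E|\langle\Gamma_K|V|\Psi\rangle|^2\ge1$. Grouping the strings $(k_j)$ by their pattern of equalities gives
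$$\mathbb E\,V^\dagger V\preceq N+\sum_{|\mathcal P|\ge2}K^{|\mathcal P|-1}N_{\mathcal P}\preceq N+c\epsilon I .$$

The successful branch tests $\Theta$ on the auxiliary system, discards that system, and applies the random product operator $V$. We claim that
$$\Theta\otimes N\preceq(1+c\epsilon)I.\tag{8}$$
Given (8), the POVM element of this branch is $\preceq(1+c\epsilon)I$. Divide the branch by $1+c\epsilon$. The remaining POVM element is separable, so we may measure it and output a fixed product state. The result is a separable channel with fidelity at least $1/(1+c\epsilon)$.

*Proof of (8).* Let $Q=I-\sqrt{I-N}$. Then $0\le Q\le N$, so $\|Q\|_2\le\lambda$. Let $g=\bigotimes_jg_j$ and $g'=\bigotimes_jg'_j$ be products of independent standard complex Gaussian vectors, and put $\xi=\langle g'|Q|g\rangle$.

Given $g$, let $y$ be $2g$ or $-2\xi g'$, with probability $\frac12$ each. Absorb the scalar into the first tensor factor. Then $y$ is a product vector, and $\mathbb E[y\,|\,g]=\sqrt{I-N}\,g$.

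Take copies $y^{(1)},\dots,y^{(L)}$ that are independent given $g$, and form the product vector
$$\frac1{\sqrt L}\bigotimes_j\sum_{k=1}^L\omega_{jk}|k\rangle|y_j^{(k)}\rangle .$$
Its second moment is separable. By (7), this means that
$$0\preceq\Gamma^\circ\otimes(I-N)+\frac1L\sum_{\mathcal P}\Pi_{\mathcal P}\otimes N'_{\mathcal P},\qquad N'_{\mathcal P}=\mathbb E_g\bigotimes_{B\in\mathcal P}\mathbb E\big[y_By_B^\dagger\,\big|\,g\big].\tag{9}$$
Here $\Pi_{\mathcal P}$ projects onto the strings with equality pattern $\mathcal P$, and $y_B=\bigotimes_{j\in B}y_j$.

A block $B$ not containing party 1 contributes the factor $\frac12(g_Bg_B^\dagger+I)$. Hence $N'_{\mathcal P}$ is $2I$ plus twice an average of operators of the form
$$\mathbb E\big[\,|\xi|^2\,g'_B{g'_B}^\dagger\otimes g_Tg_T^\dagger\big]\otimes I,\tag{10}$$
where $B$ is the block of party 1 and $T$ is disjoint from $B$.

Write $\xi=\langle q|\,\overline{g'}\otimes g\rangle$, where $q$ is a vector on $2m$ tensor factors with $\|q\|=\|Q\|_2$. For each Gaussian factor, use
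$$\mathbb E\langle g_j|X|g_j\rangle=\operatorname{Tr}X,\qquad\mathbb E\big[\langle g_j|X|g_j\rangle\,g_jg_j^\dagger\big]=X+(\operatorname{Tr}X)I .$$
This expresses (10) as a sum of at most $2^m$ operators $\tau\otimes I$. Each $\tau$ is a marginal of $|q\rangle\langle q|$, transposed on the factors that come from $g'$. Thus $\tau$ is Hermitian and $\|\tau\|_2\le\lambda^2$. Lemma 15, applied to the parties on which $\tau$ acts, gives $N'_{\mathcal P}\preceq c\lambda^2I$.

The $\Pi_{\mathcal P}$ are diagonal and sum to $I$, so (9) yields
$$\Gamma^\circ\otimes N\preceq\Gamma^\circ\otimes I+\frac{c\lambda^2}LI .$$
Lemma 15 also gives $\frac1LI\otimes N\preceq\frac{c\lambda}LI$. Adding the two relations, and using $\Gamma^\circ\preceq\Theta\preceq I$ and $L\ge\lambda^2/\epsilon$, proves (8). ∎

The result from the literature used above is the following.

**Lemma 15 (Gurvits and Barnum [17]).** *Every Hermitian operator $X$ on a system of at most $m$ parties satisfies $X\preceq2^{m/2}\|X\|_2\,I$.* ∎
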